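# Size Transferability of Graph Convolutional Networks across Sparsity: The Exact Threshold and the Exact Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Shu et al. (2026) bound the error of transferring a graph convolutional network (GCN) between sparse graphs sampled from a generalized graphon. They assume a Schwartz graphon and a Lipschitz signal, and their bound tends to zero only if the edge density of an $n$-node graph is much larger than $n^{-1/5}$. We prove a transfer bound for every integrable graphon and every square-integrable signal. The error vanishes exactly when the expected number of edges diverges, that is, at all densities much larger than $n^{-2}$. We also determine the order of the error for each individual model in a class containing theirs, at every density above $n^{-2+\gamma}$, for any fixed $\gamma>0$. It is a deterministic truncation bias plus a weighted modulus of smoothness of the signal. For smooth, decaying signals the second term has order $(\text{number of edges})^{-1/4}$. The lower bound combines a resampling argument with van der Corput's estimates for exponential sums.

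## 1. Introduction

GCNs are often trained on a small sampled graph and then used on a large one. Graph limits explain why this works: if both graphs approximate one limit object, a fixed network gives similar outputs on them (Ruiz et al., 2020). Sparse graphs have the zero graphon as their classical limit, but stretching recovers a nonzero limit on $\mathbb R_+^2$ (Borgs et al., 2018; Ji et al., 2024).

Shu et al. (2026, Theorem 5.1) give a quantitative transfer theorem in this setting. A graph has $n$ nodes with latent features in $[0,t]$, so its edge density has order $t^{-2}$. Up to a factor depending on the network, each of the two graphs contributes

$$
C_kt^{-k}+C\|X\|_{L^2(t,\infty)}+C_{m,1}n^{-1/2}+C_{m,2}n^{-1/4}\tag{1}
$$

to their bound, where $X$ is the limiting signal and $k>0$ is arbitrary.

The last two coefficients depend on the density. Their Eq. (36) and Theorem E.3 give $C_{m,1}\asymp t^2$ and $C_{m,2}\gtrsim t^{5/2}$. Hence (1) tends to zero only if $n\gg t^{10}$, and it diverges at bounded average degree, where $t\asymp\sqrt n$. Their assumptions also exclude power-law and discontinuous graphons, and they give no lower bound.

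We keep their model, normalization and output norm, and address each of these points.

*Table 1. Guarantees in the generalized graphon model as $t\to\infty$. The functions $\Omega,\kappa,K_X$ are defined in Section 3.3.*

| Work | Graphon and signal | Sampling error | Edge densities | Converse |
|---|---|---|---|---|
| Ji et al. (2024) | a.e. continuous | iterated limit, no rate | unspecified | none |
| Shu et al. (2026) | Schwartz, Lipschitz | $t^2n^{-1/2}+t^{5/2}n^{-1/4}$ | $\gg n^{-1/5}$ | none |
| **Theorem 5.1** | $L^1$, $L^2$ | $\Omega(\kappa(n/t))$ | $\gg n^{-2}$ | exact threshold |
| **Theorem 5.2** | includes Schwartz, Lipschitz | $K_X(\sqrt{t/n})$ | $\ge n^{-2+\gamma}$ | exact order for each model |

The contributions are these.

- We prove a transfer bound without smoothness assumptions or prescribed decay rates. It holds simultaneously for all networks and reaches the exact sparsity threshold.
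- We prove a matching lower bound for each fixed regular model, at each size and density in the stated range.
- We compute the rates for power-law graphons and oscillating signals. At a fixed number of nodes, lowering the density helps only up to an explicit optimum.

## 2. Related Work

**Transfer in Dense Graphs.** Graphon transfer bounds were developed by Ruiz et al. (2020) and extended by Maskey et al. (2023). The layer-by-layer perturbation estimate used here comes from this literature and also appears as Lemma E.2 of Shu et al. (2026). The error due to random latent positions is studied in graphon estimation by Wolfe and Olhede (2013) and Klopp et al. (2017).

**Transfer in Sparse Graphs.** Keriven et al. (2020) multiply a fixed kernel by a sparsity factor of order at least $\log n/n$. Le and Jegelka (2023) and Amran et al. (2026) use graphops. Other recent work treats neural ODEs on sparse random graphs (Yan et al., 2026) and line-graphons (Holden and Ruiz, 2026). These results use other sampling models or other metrics.

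For generalized graphons, Borgs et al. (2018) prove convergence of Poisson samples in stretched cut distance, and Caron et al. (2023) study their power laws. Ji et al. (2024) introduce the sampling scheme below and prove convergence when first $n\to\infty$ and then $t\to\infty$. To our knowledge, (1) is the best earlier GCN transfer bound in this model.

**Tools.** Our measure of smoothness is a weighted $K$-functional of Ditzian and Totik (1987). Theorem 5.2 is a strong converse inequality in the sense of Ditzian and Ivanov (1993). Treating high-degree vertices separately is a standard device (Feige and Ofek, 2005). We also use the decomposition of Hoeffding (1948), the matrix bound of Bandeira and van Handel (2016), and classical equidistribution estimates.

## 3. The Sparse Random Graph Model

Let $W:\mathbb R_+^2\to[0,1]$ be symmetric and Borel with $0<\|W\|_1<\infty$, and let $X:\mathbb R_+\to\mathbb R$ be Borel. Write $T_W$ for the integral operator with kernel $W$, and set

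$$D_af(u)=f(au),\qquad D_aW(u,v)=W(au,av).$$

The *stretched form* of $(W,X)$ is $(D_aW,D_aX)$ with $a=\|W\|_1^{1/2}$. Replacing $(W,X,t)$ by $(D_aW,D_aX,t/a)$ does not change the random graphs below. We therefore assume $\|W\|_1=1$.

### 3.1. The Sparse Graphon Sequence

Put $W_t=W\mathbf 1_{[0,t]^2}$ and $f_t=f\mathbf 1_{[0,t]}$. Define

$$
\tau(t)=\|W-W_t\|_1,\quad L_W(t)=\|W-W_t\|_2,\quad L_X(t)=\|X-X_t\|_2,\quad r_t=\sqrt{1-\tau(t)}.
$$

The stretched truncation is $(D_{r_t}W_t,D_{r_t}X_t)$.

### 3.2. The Sparse Graph Sequence

A graph $G$ with parameters $(n,t)$ has independent uniform latent features $U_1,\dots,U_n\in[0,t]$ and node features $X(U_i)$. Given the $U_i$, its symmetric adjacency matrix has independent entries $S_{ij}\sim\mathrm{Ber}(W(U_i,U_j))$ for $i\le j$. Setting $W$ to zero on the diagonal gives simple graphs. Put

$$\lambda=n/t,\qquad Q=\sum_{i,j}S_{ij},\qquad r=\sqrt Q/\lambda .$$

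We call $(n,t)$ *admissible* if $\lambda\ge1$ and $\tau(t)\le1/2$. The expected number of edges has order $\lambda^2$.

As in Shu et al. (2026, Appendix D.1), nodes are listed in the order $U_{(1)}<\dots<U_{(n)}$. Let $(\overline W,\overline X)$ be the step functions of the ordered adjacency matrix and features, on cells of length $1/\lambda$, extended by zero. The stretched induced graphon and signal are

$$W_G=D_r\overline W,\qquad X_G=D_r\overline X .$$

If $Q=0$, stretching is undefined and we set both to zero.

### 3.3. Smoothness and Degree Functionals

**Definition 3.1.** Let $\varphi(u)=\sqrt{u(1+u)}$. For $f\in L^2(\mathbb R_+)$ and $h\ge0$, put

$$K_f(h)=\inf_g\big\{\|f-g\|_2+h\|\varphi g'\|_2\big\},$$

where $g\in L^2$ is locally absolutely continuous on $(0,\infty)$ with $\varphi g'\in L^2$. With $d(u)=\int W(u,v)\,dv$, put

$$
K_W(h)^2=\int K_{W(\cdot,v)}(h)^2\,dv,\qquad \Omega(h)=h+K_X(h)+K_W(h),
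$$

$$
\kappa(\lambda)^2=\inf_{M\ge1}\Big\{\frac M\lambda+\int_{\{d>M\}}d(u)\,du\Big\}.
$$

The functions $K_f$ and $\Omega$ are nondecreasing, and multiplying their argument by $a\ge1$ increases them by a factor of at most $a$. Density of smooth functions and dominated convergence give $\Omega(h)\to0$ as $h\to0$.

The function $\kappa$ decreases to zero, and $\kappa(\lambda)\ge\lambda^{-1/2}$. If $d\in L^p$ with $1<p\le\infty$, then $\kappa(\lambda)=O(\lambda^{-(1-1/p)/2})$.

## 4. Generalized Graphon Convolutional Networks

Let $\mathsf p=(T,f)$ consist of an operator with $\|T\|\le1$ on $L^2(\mathbb R_+)$ and a signal $f$. A generalized graphon convolutional network (GWCN) $\mathcal H$ computes

$$
Y_0=f,\qquad Y_l=\sigma\Big(\sum_{k=0}^R(T^kY_{l-1})H_{l,k}\Big),\qquad \Phi(\mathsf p,\mathcal H)=Y_L,
$$

where $H_{l,k}\in\mathbb R^{F_{l-1}\times F_l}$ and $F_0=1$. This includes the networks of Shu et al. (2026). Using spectral norms, put

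$$
a_l=\sum_k\|H_{l,k}\|,\quad b_l=\sum_kk\|H_{l,k}\|,\quad C(\mathcal H)=\max\Big\{\prod_la_l,\ \sum_lb_l\prod_{j\ne l}a_j\Big\}.
$$

Stretched graphons have $L^2$ norm at most one, so networks can be applied to

$$
\mathsf p_G=(T_{W_G},X_G),\qquad \mathsf p_t=(T_{D_{r_t}W_t},D_{r_t}X_t),\qquad \mathsf p_\infty=(T_W,X).
$$

On $\mathsf p_G$, the network is the finite GCN with shift matrix $S/\sqrt Q$.

The best constant in a transfer bound valid for all networks is the pseudometric

$$
\Delta(\mathsf p,\mathsf p')=\sup_{\mathcal H:\,C(\mathcal H)>0}\frac{\|\Phi(\mathsf p,\mathcal H)-\Phi(\mathsf p',\mathcal H)\|_2}{C(\mathcal H)} .
$$

The supremum is over all architectures, weights and activations satisfying AS3 below. The *truncation bias*, *convergence error* and *transfer error* are

$$
B(t)=\Delta(\mathsf p_t,\mathsf p_\infty),\qquad
\mathcal E(n,t)^2=\mathbb E\big[1\wedge\Delta(\mathsf p_G,\mathsf p_\infty)^2\big],\qquad
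\mathcal T(G,\widetilde G)^2=\mathbb E\big[1\wedge\Delta(\mathsf p_G,\mathsf p_{\widetilde G})^2\big].
$$

## 5. Main Result

We state the two theorems first, and then the estimates behind them. The assumptions are as follows.

**AS1.** $\|W\|_1=1$ and $\int W(u,u)\,du<\infty$.

**AS2.** $X\in L^2(\mathbb R_+)$.

**AS3.** The activation acts entrywise, is $1$-Lipschitz, and satisfies $\sigma(0)=0$.

**AS4** (only for Theorem 5.2)**.** The function $d$ is bounded, almost every section $W(\cdot,v)$ is locally absolutely continuous up to a null set, and $\iint\varphi(u)^2|\partial_uW|^2<\infty$.

The diagonal condition in AS1 only controls self-loops. Every normalized Schwartz graphon satisfies AS1 and AS4. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $W$, $X$ and explicitly fixed exponents.

### 5.1. Transferability of GWCNs

**Theorem 5.1** (Transferability at every sparsity)**.** *Assume AS1–AS3. Let $G$ and $\widetilde G$ have admissible parameters $(n,t)$ and $(N,\tilde t)$, with any joint law. Put $\eta=\kappa(\min\{n/t,N/\tilde t\})$. For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon-C\eta^2$, all networks satisfy*

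$$
\|\Phi(\mathsf p_G,\mathcal H)-\Phi(\mathsf p_{\widetilde G},\mathcal H)\|_2\le C(\mathcal H)\Big(B(t)+B(\tilde t)+\frac{C\,\Omega(\eta)}{\sqrt\epsilon}\Big).\tag{2}
$$

*Moreover,*

$$
\big|\mathcal E(n,t)-(1\wedge B(t))\big|\le C\,\Omega(\kappa(n/t)).\tag{3}
$$

*If $X\ne0$, then along any sequence with $t\to\infty$, we have $\mathcal E(n,t)\to0$ if and only if $n/t\to\infty$.*

No constant depends on the density. The average degree has order $n/t^2$ and is allowed to tend to zero.

**Theorem 5.2** (Exact order)**.** *Assume AS1–AS4 and $X\ne0$, and fix $\gamma\in(0,1)$. There is $t_0$ such that, for $t\ge t_0$ and $n/t\ge t_0$,*

$$
\mathcal E(n,t)\asymp B(t)+K_X\big(\sqrt{t/n}\big)\tag{4}
$$

*in each of the following cases:*

*(a) $X$ is Lipschitz and $t\le n^{1-\gamma}$.*

*(b) $X$ is locally absolutely continuous and $\varphi X'\in L^2$. Here $K_X(\sqrt{t/n})\asymp\sqrt{t/n}$, and there is no further restriction on $t$.*

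*In both cases, every target $\widetilde G$ independent of $G$ satisfies $\mathcal T(G,\widetilde G)\ge c\sqrt{t/n}$.*

By the triangle inequality, (4) is also the order of $\mathcal T(G,\widetilde G)$ whenever the target is large enough that $\mathcal E(N,\tilde t)\le\mathcal E(n,t)/2$. The lower bounds concern the worst case over networks. They remain true if only ReLU networks are allowed (Appendix A).

### 5.2. Convergence of Sparse Graphon Sequence

**Lemma 5.3** (Truncation bias)**.** *Under AS1–AS3, if $\tau(t)\le1/2$, then*

$$L_X(2t)\le B(t)\le C\big(L_X(t)+L_W(t)+\Omega(\tau(t))\big).$$

*In particular, $B(t)\to0$ (proof in Appendix A).*

### 5.3. Convergence of Random Graph Sequence

**Lemma 5.4** (Sampling error)**.** *Under AS1–AS2, for admissible $(n,t)$,*

$$\mathbb E\|\overline X-X_t\|_2^2\le CK_X(\lambda^{-1/2})^2,\tag{5}$$

$$\mathbb E\|T_{\overline W}-T_{W_t}\|^2\le C\big(K_W(\lambda^{-1/2})^2+\kappa(\lambda)^2\big),\tag{6}$$

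$$\mathbb E\big[1\wedge|r/r_t-1|^2\big]\le C\kappa(\lambda)^2\tag{7}$$

*(proof in Appendix B).*

This explains the weight $\varphi$. Sorting moves a node at position $u$ by about $\sqrt{u/\lambda}$. When $d$ is bounded, the random stretching moves it by about $u/\sqrt\lambda$. The combined displacement has order $\varphi(u)/\sqrt\lambda$.

## 6. Examples

**Corollary 6.1** (proof in Appendix F)**.**

*(i) Let $W$ be Schwartz and $X\in L^2$ Lipschitz. For every $k>0$ and admissible $(n,t)$ with $t\ge1$,*

$$
B(t)+\Omega(\kappa(n/t))\le C_k\Big(t^{-k}+\inf_{1\le z\le t}\big\{L_X(z)+z^{3/2}\sqrt{t/n}\big\}\Big).
$$

*If $X\neq0$ is also Schwartz, then $\mathcal E(n,t)\asymp\sqrt{t/n}$ for large $n$ and $n^\gamma\le t\le n^{1-\gamma}$.*

*(ii) Let $W$ be Schwartz and $X(u)=(1+u)^{-b-1/2}\sin(u^{b+3/2})$ with $b>1/2$. In the range of Theorem 5.2(a),*

$$\mathcal E(n,t)\asymp t^{-b}+(t/n)^{b/(2b+3)}.$$

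*(iii) Let $w(u)=(1+u/(a-1))^{-a}$ with $a>1$, and let $W(u,v)=w(u)w(v)$ and $X=w$. In the range of Theorem 5.2(b),*

$$\mathcal E(n,t)\asymp t^{1-a}+\sqrt{t/n}.$$

At a fixed confidence level, the choice $z=t$ in (i) already gives (1) with its last term deleted. For Schwartz data at bounded average degree, the true error is $\Theta(n^{-1/4})$, while (1) is at least of order $n$.

The signal in (ii) is bounded, integrable and Lipschitz. So the assumptions of Shu et al. do not force the rate $\sqrt{t/n}$, and the exponent $3/2$ in (i) cannot be lowered.

For the power-law graphon in (iii), the best truncation for $n$ nodes is $t\asymp n^{1/(2a-1)}$. It gives error $\Theta(n^{-(a-1)/(2a-1)})$, and much sparser samples are worse.

## 7. Conclusion

In the generalized graphon model, GCN outputs converge as soon as the truncation length and the expected number of edges both diverge. For regular models, the error has the order of the truncation bias plus $K_X(\sqrt{t/n})$. We do not claim a matching rate for graphons outside AS4, for general Lipschitz signals on graphs with $n^{o(1)}$ edges, or for each individual trained network.

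## A. Convergence of Sparse Graphon Sequence: Proof

For a pair, write $D_a(T,f)=(D_aTD_a^{-1},D_af)$. The map $a^{1/2}D_a$ is unitary on $L^2(\mathbb R_+)$, and $D_aT_WD_a^{-1}=aT_{D_aW}$. Hence, when $Q>0$,

$$
\mathsf p_G=D_r(r^{-1}T_{\overline W},\overline X),\qquad \mathsf p_t=D_{r_t}(r_t^{-1}T_{W_t},X_t).\tag{8}
$$

**Lemma A.1.** *For $\mathsf p=(T,f)$ and $\mathsf p'=(T',f')$,*

$$
\|f-f'\|_2\le\Delta(\mathsf p,\mathsf p')\le\|f-f'\|_2+\|f\|_2\|T-T'\|,
$$

*and $\Delta(D_a\mathsf p,D_a\mathsf p')=a^{-1/2}\Delta(\mathsf p,\mathsf p')$.*

*Proof.* The identity network gives the lower bound. Since $\|T^k-T'^k\|\le k\|T-T'\|$, we have $\|Y_l\|_2\le a_l\|Y_{l-1}\|_2$ and

$$\|Y_l-Y_l'\|_2\le a_l\|Y_{l-1}-Y'_{l-1}\|_2+b_l\|T-T'\|\,\|Y_{l-1}\|_2 .$$

Induction gives the upper bound. Finally, $D_a$ commutes with $\sigma$, so $\Phi(D_a\mathsf p,\mathcal H)=D_a\Phi(\mathsf p,\mathcal H)$. ∎

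If only ReLU is allowed, the identity $f=\sigma(f)-\sigma(-f)$ gives the lower bound with a factor $1/2$. This changes only constants below.

**Lemma A.2.** *For $a\in[1/2,2]$,*

$$\|D_af-f\|_2\le CK_f(|a-1|),\qquad \Delta(D_a\mathsf p_\infty,\mathsf p_\infty)\le C\,\Omega(|a-1|).$$

*Proof.* For $g$ as in Definition 3.1, $g(au)-g(u)=\int_1^aug'(bu)\,db$. Minkowski's inequality gives $\|D_ag-g\|_2\le C|a-1|\,\|ug'\|_2$. Together with $\|D_a(f-g)\|_2\le\sqrt2\|f-g\|_2$, this proves the first claim.

Applying it in each variable in turn, and using symmetry, gives $\|D_aW-W\|_2\le CK_W(|a-1|)$. Thus $\|aT_{D_aW}-T_W\|\le C\Omega(|a-1|)$, and Lemma A.1 applies. ∎

*Proof of Lemma 5.3.* The signal of $\mathsf p_t$ vanishes beyond $t/r_t\le2t$, which gives the lower bound. By (8),

$$
B(t)\le r_t^{-1/2}\Delta\big((r_t^{-1}T_{W_t},X_t),\mathsf p_\infty\big)+\Delta(D_{r_t}\mathsf p_\infty,\mathsf p_\infty).
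$$

Now use Lemmas A.1 and A.2 and $1-r_t\le\tau(t)$. ∎

## B. Convergence of Random Graph Sequence: Proof

Let $V(u)=U_{(\lceil\lambda u\rceil)}$ for $0<u\le t$, and let $\Gamma(v)=\lambda^{-1}\#\{i:U_i\le v\}$. For $v\le t$, we have $\mathbb E\Gamma(v)=v$ and $\operatorname{Var}\Gamma(v)\le v/\lambda$.

### B.1. Signal Convergence

**Lemma B.1.** *For every Borel $f\in L^2(\mathbb R_+)$,*

$$
\mathbb E\int_0^t|f(V(u))-f(u)|^2du+\frac1\lambda\,\mathbb E\sum_{i<n}|f(U_{(i+1)})-f(U_{(i)})|^2\le CK_f(\lambda^{-1/2})^2,
$$

*with an absolute constant. In particular, (5) holds.*

*Proof.* The left side is the square of a seminorm in $f$. It is at most $C\|f\|_2^2$, because $\lambda^{-1}\mathbb E\sum_if(U_i)^2=\|f_t\|_2^2$. It therefore suffices to bound it by $C\lambda^{-1}\int v\,g'(v)^2dv$ when $f=g$ is locally absolutely continuous. We use

$$|g(x)-g(y)|^2\le|x-y|\int_{x\wedge y}^{x\vee y}g'(v)^2dv .$$

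Since $V(u)\le v$ exactly when $u\le\Gamma(v)$, the first term is at most $\int_0^tg'(v)^2\,\mathbb EJ(v)\,dv$, where

$$J(v)=\int_{v\wedge\Gamma(v)}^{v\vee\Gamma(v)}|V(u)-u|\,du .$$

Condition on $\lambda\Gamma(v)=k$. Take $u$ inside this integration range and put $i=\lceil\lambda u\rceil$. The conditional mean of $|V(u)-v|$ equals

$$
\frac{v(k+1-i)}{k+1}\quad\text{if }k>\lambda v,\qquad\qquad \frac{(t-v)(i-k)}{n-k+1}\quad\text{if }k<\lambda v .
$$

Both are at most $|\Gamma(v)-v|+1/\lambda$. Using $\mathbb E|\Gamma(v)-v|\le2v$, we obtain

$$\mathbb EJ(v)\le2\operatorname{Var}\Gamma(v)+\lambda^{-1}\mathbb E|\Gamma(v)-v|\le4v/\lambda .$$

The second term is at most $\lambda^{-1}\int_0^tg'(v)^2\,\mathbb E\rho(v)\,dv$. Here $\rho(v)$ is the length of the gap between consecutive sample points that contains $v$, or zero if there is no such gap.

The part of the gap to the left of $v$ has length at most $v$. The part to the right has length at most $\sum_i\mathbf 1_{U_i\le v}Z_i$, where $Z_i$ is the distance from $v$ to the next point of $\{U_j:j\ne i\}\cup\{t\}$ on its right. The variable $Z_i$ is independent of $U_i$, and $\mathbb EZ_i\le\int_0^t(1-y/t)^{n-1}dy=t/n$. So $\mathbb E\rho(v)\le2v$. ∎

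### B.2. Graphon Convergence

Let $P_{ij}=W(U_i,U_j)$, and let $\overline P(u,v)=W(V(u),V(v))$ on $(0,t]^2$, extended by zero.

**Lemma B.2.** $\mathbb E\|T_{\overline P}-T_{W_t}\|^2\le C\big(K_W(\lambda^{-1/2})^2+\lambda^{-2}\big)$.

*Proof.* The restriction of $\overline P-W_t$ to the diagonal cells has operator norm at most $1/\lambda$. On the other cells we bound the $L^2$ norm of

$$\big[W(V(u),V(v))-W(u,V(v))\big]+\big[W(u,V(v))-W(u,v)\big].$$

Lemma B.1, applied to each $W(u,\cdot)$, handles the second bracket.

For the first bracket, consider the column belonging to $U_j$. Condition on $U_j$ and put $f=W(\cdot,U_j)$. Replace $U_j$ in the sample by an independent copy, and let $z_1,\dots,z_n$ be the values of $f$ on the new ordered sample. This sample is independent of $f$, so Lemma B.1 applies to it.

Every other point changes rank by at most one. Therefore

$$\sum_{i\ne\operatorname{rank}(U_j)}|f(U_{(i)})-z_i|^2\le2\sum_{i<n}|z_{i+1}-z_i|^2 .$$

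By both parts of Lemma B.1, the integral of $|f(V(u))-f(u)|^2$ outside the cell of $U_j$ has conditional mean at most $CK_f(\lambda^{-1/2})^2$. Multiplying by the column width $1/\lambda$, averaging over $U_j$ and summing over $j$ gives at most $CK_W(\lambda^{-1/2})^2$. ∎

**Lemma B.3.** $\mathbb E\|S-P\|^2\le C\lambda^2\kappa(\lambda)^2$.

*Proof.* Fix $M\ge1$ and put $m=\int_{\{d>M\}}d$. Let $W^0(u,v)=W(u,v)\mathbf 1_{d(u)\le M}\mathbf 1_{d(v)\le M}$, and let $d^0$ be its degree function. Then $\|W-W^0\|_1\le2m$, $d^0\le M$ and $\int d^0\le1$.

Split $S$ into three parts: its diagonal, the off-diagonal part $S^0$ on pairs with $d(U_i),d(U_j)\le M$, and the remainder $S^1$. Center each part given $U=(U_i)$. The centered diagonal has norm at most one. The centered $S^1$ has expected squared Frobenius norm at most $2\lambda^2m$.

For $S^0$ we use Theorem 1.1 of Bandeira and van Handel (2016). It states that a symmetric $k\times k$ matrix with entries $b_{ij}g_{ij}$, where the $g_{ij}$ ($i\le j$) are independent standard Gaussians, has expected norm at most

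$$C\Big(\max_i\big(\textstyle\sum_jb_{ij}^2\big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log k}\Big).$$

By the Gaussian Poincaré inequality, the same bound holds for the root mean square of the norm. Symmetrize, and apply this bound conditionally on $S^0$ after deleting its zero rows and columns. At most $Q^0=\sum_{i,j}S^0_{ij}$ rows remain. With $d_{\max}$ the maximum degree of $S^0$,

$$
\mathbb E\|S^0-\mathbb E[S^0\mid U]\|^2\le2\pi\,\mathbb E\|(g_{ij}S^0_{ij})\|^2\le C\,\mathbb E\big[d_{\max}+\log(1+Q^0)\big].
$$

Jensen's inequality gives $\mathbb E\log(1+Q^0)\le\log(1+\lambda^2)\le2\lambda$. Given $U_i=u$, the degree of $i$ in $S^0$ is binomial with mean at most $\lambda d^0(u)$. By convexity of the exponential,

$$
\mathbb Ee^{d_{\max}}\le1+\lambda\int\big(e^{2\lambda d^0(u)}-1\big)du\le1+\lambda e^{2\lambda M}\int\frac{d^0}{M}\le1+\lambda e^{2\lambda M}.
$$

Thus $\mathbb Ed_{\max}\le3\lambda M$, and $\mathbb E\|S-P\|^2\le C\lambda^2(M/\lambda+m)$. Take the infimum over $M$. ∎

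Since $\|T_{\overline W}-T_{\overline P}\|=\|S-P\|/\lambda$, Lemmas B.2 and B.3 prove (6).

### B.3. Bound on the Stretching Coefficient

Keep the notation above. We have $\mathbb EQ^0=(1-1/n)\lambda^2\|W^0_t\|_1$, and admissibility implies $t\ge2^{-1/2}$. Edge indicators on disjoint pairs of vertices are independent, so

$$
\operatorname{Var}Q^0\le2\lambda^2+4\lambda^3\int(d^0)^2\le2\lambda^2+4\lambda^3M .\tag{9}
$$

Write $r^2-r_t^2=x+y$ with $x=Q^0/\lambda^2-\|W_t^0\|_1$. Then

$$\mathbb Ex^2\le CM/\lambda,\qquad \mathbb E|y|\le4m+\lambda^{-1}\int W(u,u)\,du .$$

The inequalities $1\wedge(x+y)^2\le2x^2+2|y|$ and $|r/r_t-1|\le2|r^2-r_t^2|$ now give (7). This completes the proof of Lemma 5.4. ∎

## C. Transferability of GWCNs: Proof of Theorem 5.1

Put $q=r/r_t$, $\kappa=\kappa(\lambda)$ and $\mathcal A=\{|q-1|\le1/2\}$. By (7),

$$\mathbb P(\mathcal A^c)\le C\kappa^2,\qquad\mathbb E\big[\mathbf 1_{\mathcal A}|q-1|^2\big]\le C\kappa^2 .$$

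On $\mathcal A$, we have $\Delta(D_q\mathsf p_t,D_q\mathsf p_\infty)=q^{-1/2}B(t)$. Hence

$$
\big|\Delta(\mathsf p_G,\mathsf p_\infty)-q^{-1/2}B(t)\big|\le\Delta(\mathsf p_G,D_q\mathsf p_t)+\Delta(D_q\mathsf p_\infty,\mathsf p_\infty).
$$

In the last term the random dilation acts on the untruncated limit, so the jump created by truncation costs nothing. Using (8), Lemmas A.1 and A.2, and $B(t)\le C$, we get

$$
|\Delta(\mathsf p_G,\mathsf p_\infty)-B(t)|\le C\big(\|\overline X-X_t\|_2+\|T_{\overline W}-T_{W_t}\|+\Omega(|q-1|)\big).
$$

Since $\Omega(|q-1|)\le(1+|q-1|/\kappa)\,\Omega(\kappa)$, Lemma 5.4 yields

$$\mathbb E\big[\mathbf 1_{\mathcal A}|\Delta(\mathsf p_G,\mathsf p_\infty)-B(t)|^2\big]\le C\,\Omega(\kappa)^2 .$$

Together with the bound on $\mathbb P(\mathcal A^c)$, this gives (3). Markov's inequality for both graphs, a union bound and the triangle inequality give (2).

If $t\to\infty$ and $\lambda\to\infty$, then $\mathcal E\to0$ by (3) and Lemma 5.3. Conversely, suppose $\lambda\le\lambda_0$ along a subsequence. Choose $t_1$ with

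$$4\lambda_0^2\tau(t_1)+2\lambda_0\int_{t_1}^\infty W(u,u)\,du\le\tfrac12 .$$

For $t\ge2t_1$, the probability that no latent feature lies in $[0,t_1]$ is at least $e^{-2\lambda_0t_1}$. Conditionally on this event, $Q$ has mean at most $1/2$. So $\mathbb P(Q=0)$ stays bounded below. On $\{Q=0\}$ we have $\Delta(\mathsf p_G,\mathsf p_\infty)\ge\|X\|_2>0$. ∎

## D. Fluctuations of the Stretching Coefficient

Assume AS1 and AS4. In this appendix and the next, $t$ and $\lambda$ are sufficiently large. Conditioning on $G$ includes its latent features.

Fix a compact interval $I=[\alpha,\beta]\subset(0,\infty)$ on which $d$ is not a.e. constant, and an open interval $I^+\supset I$. Construct $G'$ from $G$ in two steps. First redraw each latent feature lying in $I$, independently and uniformly in $I$. Then redraw all edges. The graph $G'$ has the same law as $G$, and primes denote its associated quantities.

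**Lemma D.1** (Resampling)**.** *There is an event $\mathcal B$ with $\mathbb P(\mathcal B)\ge1/2$ and the following properties.*

1. *On $\mathcal B$, $\lambda^2/2\le Q\le2\lambda^2$ and $|Q'-Q|\le C_0\lambda^{3/2}$. In particular, $s=\frac12\log(Q'/Q)$ satisfies $|s|\le C\lambda^{-1/2}$.*
2. *On $\mathcal B$, $X_{G'}=D_{e^s}X_G$ outside $I^+$.*
3. *For every integer $k$, $\mathbb P(\mathcal B,\,Q'=k\mid G)\le C\lambda^{-3/2}$.*

*Proof.* Let $d_t(u)=\int_0^tW(u,v)\,dv$. Hoeffding's decomposition writes $\sum_{i\ne j}P_{ij}$ as

$$\ell=c_{n,t}+\frac{2(n-1)}t\sum_id_t(U_i)$$

plus a sum of orthogonal terms with total second moment at most $2n^2\,\mathbb EP_{12}^2\le2\lambda^2$. Here $c_{n,t}$ is deterministic. The off-diagonal Bernoulli noise in $Q$ has variance at most $2\lambda^2$, and the number of loops has mean $O(\lambda)$. Hence

$$\mathbb E|Q-\ell|=\mathbb E|Q'-\ell'|\le C\lambda .$$

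Let $\nu$ be the number of redrawn points, so that $\mathbb E\nu=\lambda|I|$. Given their indices, $\ell'-\ell$ is a sum of $\nu$ independent centered terms of size $O(\lambda)$. Therefore $\mathbb E|Q'-Q|\le C\lambda^{3/2}$.

Put $v'=\sum_{i<j}P'_{ij}(1-P'_{ij})$. A nonzero continuous integrable section of $W$ takes values in $(0,1)$ on an open set, so $\iint W(1-W)>0$. Thus $\mathbb Ev'\asymp\lambda^2$. The covariance count in (9) gives $\operatorname{Var}v'=O(\lambda^3)$.

Let $\mathcal B$ be the event that the bounds on $Q$ and $Q'-Q$ in property 1 hold and

$$
|Q'-\ell'|\le C_0\lambda,\qquad \nu\ge\tfrac12\lambda|I|,\qquad v'\ge\tfrac12\mathbb Ev',\qquad [\Gamma(\alpha)/r',\Gamma(\beta)/r']\subset I^+ .
$$

As $t,\lambda\to\infty$, we have $r,r'\to1$, $\Gamma(\alpha)\to\alpha$ and $\Gamma(\beta)\to\beta$ in probability. The inequalities of Markov and Chebyshev then give $\mathbb P(\mathcal B)\ge1/2$ for a large constant $C_0$.

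Points outside $I$ keep their ranks. So $\overline X'=\overline X$ outside $[\Gamma(\alpha),\Gamma(\beta)]$. Since $e^s=r'/r$, property 2 follows.

For property 3 we use a consequence of the Berry–Esseen theorem. A sum of independent variables, each bounded by $b$ and with total variance $v$, lies in a given closed interval of length $h\ge0$ with probability at most $C(h+b)/\sqrt v$.

Given $G$, the variable $\ell'$ is a constant plus $2(n-1)/t\ge\lambda$ times a sum of $\nu$ independent bounded variables. Their common variance is bounded below, because $d_t\to d$ boundedly and $d$ is nonconstant on $I$. Hence, on $\{\nu\ge\lambda|I|/2\}$,

$$\mathbb P(|\ell'-k|\le C_0\lambda\mid G)\le C\lambda^{-1/2}.$$

Given also the new latent features, $Q'$ is a sum of independent variables bounded by $2$, with total variance at least $4v'$. On $\{v'\ge\mathbb Ev'/2\}$, it therefore equals $k$ with conditional probability at most $C/\lambda$. Multiplying the two bounds proves property 3. ∎

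The variable $s$ is discrete, so a rapidly oscillating signal might be almost invariant under all the dilations that occur. The next lemma rules this out up to any polynomial frequency.

**Lemma D.2** (No resonance)**.** *Fix $A\ge2$. For sufficiently large $t,\lambda$ and all $|\xi|\le\lambda^A$,*

$$\mathbb E\big[\mathbf 1_{\mathcal B}|e^{i\xi s}-1|^2\big]\ge c\min\{1,\xi^2/\lambda\}.$$

*In particular, taking $\xi=1$ gives $\mathbb E[\mathbf 1_{\mathcal B}s^2]\ge c/\lambda$.*

*Proof.* Assume $\xi\ne0$ and fix $Q\in[\lambda^2/2,2\lambda^2]$. Let $\mathcal K$ be the set of integers within $C_0\lambda^{3/2}$ of $Q$. Put $s_k=\frac12\log(k/Q)$ and $\zeta=|\xi|/\sqrt\lambda$. For $\delta\in(0,1)$, call $k\in\mathcal K$ *bad* if

$$\operatorname{dist}(\xi s_k,2\pi\mathbb Z)\le\delta\min\{1,\zeta\}.$$

We claim that at most $(C\delta+o(1))\lambda^{3/2}$ integers are bad, uniformly in $Q$ and $\xi$.

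**Case 1: $|\xi|\le\lambda^{3/2}$.** The numbers $\xi s_k$ have absolute value at most $C\zeta$, and consecutive ones differ by at least $c|\xi|\lambda^{-2}$. The number of bad integers is thus at most

$$
C\max\{1,\zeta\}\Big(\frac{\delta\min\{1,\zeta\}\lambda^2}{|\xi|}+1\Big)\le C\delta\lambda^{3/2}+C\lambda .
$$

**Case 2: $\lambda^{3/2}<|\xi|\le\lambda^A$.** We use van der Corput's derivative test (Titchmarsh, 1986, Theorems 5.9, 5.11 and 5.13). It states that if $j\ge2$, and $f$ is real and $C^j$ with $|f^{(j)}|\asymp\mu$ on an interval of length $H\ge1$, then the sum over the integers of that interval satisfies

$$
\frac1H\Big|\sum_ke^{2\pi if(k)}\Big|\le C\Big(\mu^{1/(2^j-2)}+H^{-2^{2-j}}\mu^{-1/(2^j-2)}\Big).
$$

Choose the largest $j$ such that $\mu:=|\xi|\lambda^{-2j}\ge\lambda^{-5/2}$. Then $2\le j\le A+2$ and $\mu<\lambda^{-1/2}$. For a fixed integer $p\ge1$, apply the test to $f(x)=\frac{p\xi}{4\pi}\log(x/Q)$ with $H\asymp\lambda^{3/2}$. Since $2^j-2\ge2^{j-1}$,

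$$
e_p:=\frac1{|\mathcal K|}\Big|\sum_{k\in\mathcal K}e^{ip\xi s_k}\Big|\le C_{p,A}\big(\lambda^{-2^{-j-1}}+\lambda^{-6/2^j+5/2^j}\big)=o(1).
$$

The Erdős–Turán inequality (Kuipers and Niederreiter, 1974, Chapter 2) bounds the discrepancy of the points $\xi s_k/2\pi$ modulo one by $C(1/p_0+\sum_{p\le p_0}e_p/p)$, for every integer $p_0\ge1$. So the discrepancy tends to zero uniformly, which proves the claim.

By Lemma D.1(3), $\mathbb P(\mathcal B,\ Q'\text{ is bad})\le C\delta+o(1)\le1/4$ for a small fixed $\delta$. The rest of $\mathcal B$ has probability at least $1/4$, and on it $|e^{i\xi s}-1|\ge\frac2\pi\delta\min\{1,\zeta\}$. ∎

## E. Exact Order: Proof of Theorem 5.2

Write $h=\lambda^{-1/2}$ and $\mathcal E=\mathcal E(n,t)$. Take $t$ so large that $B(t)\le1$ and $L_X(2t)\le1$.

**Step 1: Reduction.** We have $K_X(1)>0$, since otherwise Lemma A.2 gives $D_2X=X$, which forces $X=0$. Also $K_X(h)\ge hK_X(1)$. AS4 gives $\kappa(\lambda)\le Ch$ and $K_W(h)\le Ch$. Hence (3) becomes

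$$|\mathcal E-B(t)|\le CK_X(h).$$

This is the upper bound in (4). For the lower bound it suffices to prove $K_X(h)\le C\mathcal E$, since then also $B(t)\le C\mathcal E$.

**Step 2: Choice of the interval.** The function $d$ is integrable and nonzero, so it is not a.e. constant on $(0,\infty)$. By connectedness, there is $u_0>0$ such that $d$ is not a.e. constant on any neighborhood of $u_0$.

The signal $X$ is continuous, nonzero and square-integrable, so it cannot be constant on both $(0,u_0)$ and $(u_0,\infty)$. Thus some $\psi\in C_c^\infty((0,\infty)\setminus\{u_0\})$ satisfies $\langle(u\psi)',X\rangle\ne0$. Apply Appendix D with neighborhoods $I\subset I^+$ of $u_0$, where $I^+$ has compact closure in $(0,\infty)$ and misses the support of $\psi$.

For $|s|\le1$ and $f\in L^2$, a change of variables and Taylor expansion of $\psi$ give

$$
\langle\psi,D_{e^s}f-f\rangle=-s\,\langle(u\psi)',f\rangle+O(s^2\|f\|_2).\tag{10}
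$$

**Step 3: The bound $c\sqrt{t/n}$.** By Theorem 5.1, $X_G\to X$ in probability. Apply (10) to $f=X_G$ and use Lemma D.1(2). This gives $\|X_{G'}-X_G\|_2\ge c|s|$ on $\mathcal B$, outside an event of probability $o(1)$. On $\mathcal B$ we have $s^2\le Ch^2$, while $\mathbb E[\mathbf 1_{\mathcal B}s^2]\ge ch^2$. Therefore $\mathcal T(G,G')\ge ch$.

The triangle inequality gives $\mathcal T(G,G')\le2\mathcal E$, so

$$h\le C\mathcal E.\tag{11}$$

An independent target may be taken independent of $(G,G')$, and then likewise $\mathcal T(G,G')\le2\mathcal T(G,\widetilde G)$. This proves the last assertion of the theorem. In case (b), $K_X(h)\le h\|\varphi X'\|_2$, so (11) completes the proof. We now assume (a).

**Step 4: Frequencies up to $\lambda^A$.** Put $\omega(s)=\|D_{e^s}X-X\|_{L^2(\mathbb R_+\setminus I^+)}$. By (10), $\omega(s)\ge c|s|$ for small $|s|$. Since $X$ is Lipschitz, $\|D_{e^s}X-X\|_{L^2(I^+)}\le C|s|$. On $\mathcal B$, Lemma D.1(2) therefore gives

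$$
\|e^{s/2}D_{e^s}X-X\|_2\le C\omega(s)\le C\big(\|X_G-X\|_2+\|X_{G'}-X\|_2\big).
$$

The left side is also at most $2\|X\|_2$. Hence

$$\mathbb E\big[\mathbf 1_{\mathcal B}\|e^{s/2}D_{e^s}X-X\|_2^2\big]\le C\mathcal E^2 .$$

Let $\mathcal Mf$ be the unitary Fourier transform of $y\mapsto e^{y/2}f(e^y)$. This Mellin transform is unitary from $L^2(\mathbb R_+)$ to $L^2(\mathbb R)$. It turns $e^{s/2}D_{e^s}$ into multiplication by $e^{i\xi s}$, and $f\mapsto uf'+f/2$ into multiplication by $i\xi$. With $A=\frac12+\frac3{2\gamma}$, Lemma D.2 gives

$$
\int_{|\xi|\le\lambda^A}\min\{1,h^2\xi^2\}\,|\mathcal MX(\xi)|^2d\xi\le C\mathcal E^2.\tag{12}
$$

**Step 5: Higher frequencies.** For $z\ge1$, let $\chi_z$ equal one on $[0,z]$, vanish beyond $2z$, and be linear in between. Since $X$ is Lipschitz and in $L^2$,

$$
\|X-\chi_zX\|_2\le L_X(z),\qquad\|\varphi(\chi_zX)'\|_2\le Cz^{3/2}.\tag{13}
$$

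Take $z=2t$. The condition $t\le n^{1-\gamma}$ implies $t\le\lambda^{1/\gamma}$, so

$$
\int_{|\xi|>\lambda^A}|\mathcal MX|^2\le2L_X(2t)^2+Ct^3\lambda^{-2A}\le2L_X(2t)^2+Ch^2 .
$$

On $\mathcal B$, the signal $X_G$ vanishes beyond $t/r\le2t$. Hence $L_X(2t)\le C\mathcal E$. Together with (11), this extends (12) to an integral over all of $\mathbb R$.

**Step 6: A smooth approximation of $X$.** Define $g_1$ by $\mathcal Mg_1=\mathbf 1_{|\xi|\le1/h}\,\mathcal MX$. It is real and locally absolutely continuous, and $\|g_1\|_2\le\|X\|_2$. By Step 5 and (11),

$$\|X-g_1\|_2+h\|ug_1'\|_2\le C\mathcal E .$$

Put $g=\chi_1X+(1-\chi_1)g_1$. Then $\|X-g\|_2\le\|X-g_1\|_2$, and

$$g'=\chi_1X'+\chi_1'(X-g_1)+(1-\chi_1)g_1'.$$

Since $\varphi(u)\le\sqrt2\,u$ for $u\ge1$, we have $\|\varphi g'\|_2\le C+\sqrt2\|ug_1'\|_2$. Therefore $K_X(h)\le C(\mathcal E+h)\le C\mathcal E$, as Step 1 required. ∎

## F. Examples: Proof of Corollary 6.1

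**(i)** For Schwartz $W$, both $\tau(t)$ and $L_W(t)$ decay faster than any power. Also $K_W(h)\le Ch$ and $\kappa(\lambda)\le C\lambda^{-1/2}$. By (13),

$$K_X(h)\le L_X(z)+Chz^{3/2}\qquad(z\ge1).\tag{14}$$

Taking $z=t$ and $h=\tau(t)$, Lemma 5.3 gives $B(t)\le C_k(t^{-k}+L_X(t))$. Since $L_X(t)\le L_X(z)$ for $z\le t$, a second use of (14) proves the bound. If $X$ is Schwartz and $t\ge n^\gamma$, then $B(t)=O(n^{-1})$, and Theorem 5.2(b) applies.

We use "Schwartz" in its usual sense, which includes decay of derivatives. If $W$ is only Lipschitz and rapidly decaying, the same cutoff gives $K_W(h)\le C(L_W(\sqrt t)+ht)$. The bound in (i) with $z=t$ therefore holds in that case too.

**(ii)** Put $p=b+3/2$. The signal is Lipschitz and $L_X(z)\asymp z^{-b}$. By Lemma 5.3 and part (i), $B(t)\asymp t^{-b}$. With $z=h^{-1/p}$, (14) gives $K_X(h)\le Cz^{-b}$.

For the reverse bound, fix a nonzero $\chi\ge0$ in $C_c^\infty(1,2)$ and put $\Psi(u)=-\chi(u/z)\cos(u^p)$. For large $z$, the Riemann–Lebesgue lemma gives

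$$
\langle X,\Psi'\rangle=p\int\chi(u/z)\Big(\frac u{1+u}\Big)^{p-1}\sin^2(u^p)\,du+O(1)\ge cz .
$$

For every $g$ in Definition 3.1, integration by parts gives

$$
\langle X,\Psi'\rangle\le\|X-g\|_2\|\Psi'\|_2+\|\varphi g'\|_2\|\Psi/\varphi\|_2\le Cz^{p-1/2}\big(\|X-g\|_2+h\|\varphi g'\|_2\big).
$$

Thus $K_X(h)\asymp z^{-b}=h^{2b/(2b+3)}$, and Theorem 5.2(a) gives the claim.

**(iii)** Here $\int w=1$ and $\varphi w'\in L^2$, so AS4 holds and $\Omega(h)\le Ch$. Also $\tau(t)\asymp t^{1-a}$ and $L_X(t)+L_W(t)\le Ct^{1/2-a}$. Lemma 5.3 gives $B(t)\le Ct^{1-a}$. Conversely, Lemma A.1 gives

$$B(t)\ge\|w(r_t\,\cdot)-w\|_{L^2(0,1)}\ge c(1-r_t)\ge c\,\tau(t).$$

Theorem 5.2(b) completes the proof. ∎
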